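\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\medskip\noindent{\it Proof. }}{\hfill$\square$\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{\huge Sharp Noise Limits of Observers for MIMO Invertible Nonlinear Systems with Output-Dependent Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines how accurately the partial state and the perturbation term of an invertible multivariable normal form with output-dependent multipliers can be estimated under measurement noise of size $\eps$. The state is bounded, the input is known and bounded but otherwise arbitrary, and the perturbation is bounded together with $p$ derivatives. In the worst case over plants with a given set of chain lengths, the least errors have the orders $\eps^{(p+1)/\Theta}$ and $\eps^{p/\Theta}$, where $\Theta$ is an explicit maximum of products of gaps between the lengths. The lower bound holds for every observer, and nested extended high-gain observers attain it. For $p=1$ and chains of length at most $3q$, the worst-case state error has the order $\eps^{2^{-q}}$, against $\eps^{2/(3q+1)}$ for constant multipliers. The observer gain hierarchy of Wang and Kellett can therefore be reduced, but its product structure reflects a limit that no observer avoids.
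\end{abstract}

\section{Introduction}

Extended high-gain observers estimate both the state of a normal form and the term that an ideal feedback would cancel \cite{FK}. For invertible multi-input multi-output (MIMO) systems without a vector relative degree, the normal form consists of integrator chains of lengths $r_1\le\dots\le r_m$, in which the inputs of the shorter chains enter the longer ones through ``multipliers'' \cite{Isidori}. Feedback designs are available for constant multipliers \cite{WIS,WK19}, and for certain state-dependent multipliers when the zero dynamics is trivial \cite{WIMS,WILK}.

Wang and Kellett \cite{WK} treated output-dependent multipliers. They assign to each chain an extended observer of the low-power type \cite{AM}, whose gain $\ell_k$ appears with power at most two. The gains, however, are nested:
\begin{equation}\label{WK}
\ell_m\propto\kappa,\qquad \ell_k\propto(\ell_{k+1})^{r_{k+1}-r_k+1}.
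\end{equation}
Thus $\ell_1$ is of order $\kappa$ raised to the power $\prod_k(r_{k+1}-r_k+1)$, which can be exponential in $r_m$. It is natural to ask whether this product comes from the design or from the plant.

Known limits do not suggest a product. For one chain of length $r$, a bounded unknown input and noise of size $\eps$, the best error has the order $\eps^{1/r}$. This rests on Kolmogorov's inequality \cite{Kol} and is the benchmark for high-gain and sliding-mode differentiators \cite{VK,LLY}; see \cite{SH} for optimal differentiators of arbitrary order. Cascades of observers with successively chosen gains give upper bounds for non-Lipschitz triangular forms \cite{BPA}, and singular sampling times can change the noise exponent of a nonlinear reconstruction \cite{Bar}. We know of no lower bound of product type for the smooth normal forms of \cite{WK}.

This note shows that the product comes from the plant, and finds its exact value. Let the state and the known input be bounded, and let the perturbation be bounded together with $p$ derivatives. Put
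\begin{equation}\label{Theta}
\Theta=\max\ (s_1+p)\prod_{j=2}^q\frac{s_j-s_{j-1}+p}{r_1+p},
\end{equation}
where the maximum is over all $q\ge1$ and all sequences $s_1<\dots<s_q=r_m$ in $R=\{r_1,\dots,r_m\}$. For every plant, a finite-dimensional observer estimates the state with error $O(\eps^{(p+1)/\Theta})$ and the perturbation with error $O(\eps^{p/\Theta})$. For every set $R$ with $r_m\ge2$ there is a plant, in which lengths are repeated, for which no observer improves either order (Theorem~\ref{thm}). For $p=1$, the case relevant to \cite{WK}, formula (\ref{Theta}) has the factors of (\ref{WK}) divided by $r_1+1$, and $\Theta$ can be as large as $2^{1+r_m/3}$.

The same example bounds from below the noise gain and the sampling rate of any observer. For $p=r_1$ and a finite horizon, it can be realized by a completely known plant that meets all the assumptions of \cite{WK}. It also limits any feedback that tracks certain references at the noise level. We do not claim a lower bound for stabilization of the origin alone (Remark~\ref{rem-scope}).

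Several tools are borrowed. Comparing two indistinguishable solutions is the standard argument of optimal recovery \cite{MR}. That two fast oscillations have a slow product is classical \cite{KJ}; here the effect is iterated with exact cancellation at each stage. Our observer combines the nested structure of \cite{WK} with additional extension states as in \cite{MRG}, and its analysis uses an elementary form of the frequency splitting of products \cite{Bony}.

{\bf Notations:} $|\cdot|$ is the maximum norm of a real vector and the modulus of a complex number, $\ii=\sqrt{-1}$, and $D=d/dt$ in the sense of distributions. For a signal, $\|f\|$ is the essential supremum of $|f|$ and $\|f\|_{(p)}=\max_{0\le n\le p}\|D^nf\|$. The positive constants $c,C,M$ may change from line to line. They never depend on $\eps$, on the gains or on the signals.

\section{Preliminaries}

Consider, for $1\le k\le m$, the input-output model
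\begin{equation}\label{plant}
\begin{aligned}
\dot\xi_{k,j}&=\xi_{k,j+1}+\sum_{i:\,r_i\le j}\delta^i_{k,j+1}(y)\,v_i,\quad 1\le j<r_k,\\
\dot\xi_{k,r_k}&=v_k=\sigma_k+u_k,\qquad y_k=\xi_{k,1},
\end{aligned}
\end{equation}
with smooth multipliers $\delta^i_{k,j+1}$, with $1\le r_1\le\dots\le r_m$, and with $r_m\ge2$. In \cite{WK} one has $v=a(x)+b(x)u$, where $x$ consists of $\xi$ and an internal state $x_0$, and the perturbation is $\sigma=a(x)+(b(x)-\widehat{\mathsf B})u$. We have absorbed the constant invertible matrix $\widehat{\mathsf B}$ into $u$.

The available signals are $u$ and $\bar y=y+\nu$. Fix an integer $p\ge0$, a bound $L\ge1$ and times $0<\tau<T\le\infty$, and let $0<\eps\le1$.

\begin{assumption}\label{ass}
On $[0,T)$ the signals satisfy
\[
\|\xi\|\le L,\quad \|u\|\le L,\quad \|\sigma\|_{(p)}\le L,\quad \|\nu\|\le\eps .
\]
\end{assumption}

An \emph{observer} is any causal map from $(u,\bar y)$ to estimates $(\hat\xi,\hat\sigma)$. It may depend on the plant and on $p,L,\eps$. Let $E_\xi(\eps)$ be the infimum over observers of the supremum of $|\xi(t)-\hat\xi(t)|$ over $t\in[\tau,T)$ and over all solutions satisfying Assumption~\ref{ass}. Define $E_\sigma(\eps)$ likewise.

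\begin{remark}
The case $p=0$ covers every plant of \cite{WK} on a compact set under a saturated input. The case $p=1$ is the one needed to estimate $\sigma$. When $b(x)\equiv\widehat{\mathsf B}$, the error analysis of \cite[Prop.~1]{WK} uses a bound on $\dot\sigma$ and does not depend on how $u$ is generated. It therefore concerns the problem just stated, with $p=1$ and no noise. $\square$
\end{remark}

The \emph{weight} of a sequence $s_1<\dots<s_q$ in $R$ is the expression maximized in (\ref{Theta}). We write $s_0=0$ and $d_j=s_j-s_{j-1}$. Let $\theta_k$ be the largest weight of a sequence ending at $r_k$, so that $\theta_1=r_1+p$ and $\theta_m=\Theta$. The following facts are proved in Appendix~\ref{app1}.

\begin{lemma}\label{lem-theta}
\begin{itemize}
\item[(i)] $\theta_k/(r_k+p)$ is nondecreasing in $k$.
\item[(ii)] $(r_1+p)\theta_k\ge(r_k-r_i+p)\theta_i$ if $r_i<r_k$.
\item[(iii)] A sequence attaining $\Theta$ has $d_j>r_1$ for $j\ge2$.
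\item[(iv)] $\Theta\le3^{r_m/3}$ if $p=0$, and $\Theta\le2^{1+r_m/3}$ if $p=1$. For $R=\{1,3,6,\dots,3q\}$, the sequence $s_j=3j$ attains both bounds.
\end{itemize}
\end{lemma}

\section{Plant and Observer Design}

\subsection{A Worst-Case Plant}

Fix a sequence $s_1<\dots<s_q$ attaining $\Theta$, and a smooth compactly supported $\chi:\mathbb C\to\mathbb C$ with $\chi(w)=w$ for $|w|\le1$. A complex chain stands for two real chains. The plant has $q-1$ complex chains of length $r_1$, called \emph{carriers},
\begin{equation}\label{carrier}
D^{r_1}w_j=v^w_j,\qquad 1\le j<q,
\end{equation}
and, for $1\le j\le q$, one complex chain of length $s_j$,
\begin{equation}\label{z}
\begin{aligned}
\dot z_{j,n}&=z_{j,n+1},\qquad 1\le n<s_j,\ n\ne s_{j-1},\\
\dot z_{j,s_{j-1}}&=z_{j,s_{j-1}+1}+\chi(w_{j-1})\,v^z_{j-1}\quad(\text{if }j\ge2),\\
\dot z_{j,s_j}&=v^z_j .
\end{aligned}
\end{equation}
The outputs are the $w_j$ and the $z_{j,1}$. Each $v^w_j$ and $v^z_j$ is the sum of an input and a perturbation, and the perturbation in $v^z_j$ is denoted by $\sigma^z_j$. For every element of $R$ not yet represented, we add an uncoupled chain of that length, which plays no further role.

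The input of a chain of length $s_{j-1}$ enters row $s_{j-1}$ of a longer chain, as (\ref{plant}) allows. Taking real and imaginary parts and sorting by length thus gives a system of the form (\ref{plant}), which we call $\Sigma$. Its set of lengths is $R$, it has at most $4\,\#R-2$ channels, and its multipliers are smooth and bounded.

\subsection{A Matching Observer}

For a general plant (\ref{plant}), let $N_k=2r_k+p$ and $\gamma_{k,j}=\binom{N_k}{j}$. The $k$-th observer has the states $\eta_{k,1},\dots,\eta_{k,N_k}$ and the equations
\begin{equation}\label{obs}
\dot\eta_{k,j}=\eta_{k,j+1}+\hat g_{k,j}+\gamma_{k,j}\,\ell_k^{\,j}\,(\bar y_k-\eta_{k,1}),
\end{equation}
with $\eta_{k,N_k+1}=0$, zero initial state, and
\[
\hat g_{k,j}=\begin{cases}
\sum_{i:\,r_i\le j}\delta^i_{k,j+1}(\bar y)(\hat\sigma_i+u_i),&j<r_k,\\
u_k,&j=r_k,\\
0,&j>r_k .
\end{cases}
\]
The estimates are $\hat\xi_{k,j}=\eta_{k,j}$ for $j\le r_k$, and $\hat\sigma_k=\eta_{k,r_k+1}$. The gains $\ell_k\ge1$ are required to satisfy
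\begin{align}
\ell_i^{\,r_i+p}&\ge\ell_k^{\,r_k+p}&&\text{if } i\le k,\label{Ga}\\
\ell_i^{\,r_1+p}&\ge\ell_k^{\,r_k-r_i+p}&&\text{if } r_i<r_k,\label{Gb}\\
\eps\,\ell_1^{\,r_1+p}&\le1 .\label{Gc}
\end{align}
Condition (\ref{Ga}) implies $\ell_1\ge\dots\ge\ell_m$. By Lemma~\ref{lem-theta}(i) and (ii), all three conditions hold for
\begin{equation}\label{tuning}
\ell_k=\eps^{-1/\theta_k}.
\end{equation}

\begin{remark}
For $p=1$, condition (\ref{Gb}) has the exponents of (\ref{WK}) divided by $r_1+1$. The saving has two sources. The multipliers have $r_1$ bounded derivatives along solutions, whereas \cite{WK} uses only their boundedness. Also, the $r_k+p$ extension states make the error in $\hat\sigma_k$ very small at low frequencies, which are the ones that the slower observers pass. The realization (\ref{obs}) is not of the low-power type. $\square$
\end{remark}

\section{Accuracy Analysis}

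\subsection{Two Indistinguishable Solutions}

The idea is to hide a fast perturbation below the noise in the first chain of (\ref{z}). A carrier shifts it to a lower frequency. In the next chain the shifted signal cancels a slower and larger perturbation exactly, and the process is repeated.

\begin{lemma}\label{lem-hidden}
There is $c_0>0$ such that, for every $\eps\in(0,1]$, the plant $\Sigma$ has two solutions on $[0,\infty)$ with the following properties. Both start at $\xi(0)=0$, have the same input and the same carriers $w_j^*$, and satisfy $\|\xi\|,\|u\|,\|\sigma\|_{(p)}\le1$. The first has $z=0$ and $\sigma=0$. The second, denoted by $(z^*,\sigma^*)$, satisfies:
\begin{itemize}
\item[(i)] $z^*_{j,1}\equiv0$ for $j\ge2$, and $\|z^*_{1,1}\|\le\eps$;
\item[(ii)] $z^*_{1,1}$ vanishes at all multiples of $2\pi\eps^{1/(s_1+p)}$;
\item[(iii)] for all $t\ge\tau$,
\[
|z^*_{q,s_q}(t)|=c_0\eps^{(p+1)/\Theta},\qquad|\sigma^*_q(t)|=c_0\eps^{p/\Theta}.
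\]
\end{itemize}
\end{lemma}

\begin{proof}
Define frequencies by
\begin{equation}\label{freq}
\omega_1^{\,s_1+p}=1/\eps,\qquad \omega_{j+1}^{\,d_{j+1}+p}=\omega_j^{\,r_1+p}.
\end{equation}
By Lemma~\ref{lem-theta}(iii) and (\ref{Theta}),
\[
\omega_1\ge\dots\ge\omega_q=\eps^{-1/\Theta}\ge1 .
\]
Fix smooth functions $\psi_j$ that vanish for $t\le(j-1)\tau/q$ and equal one for $t\ge j\tau/q$. With $\alpha\in(0,1]$ to be chosen, put
\begin{align*}
\zeta_1&=\alpha\,\psi_1\,\ii^{-d_1}\omega_1^{-(d_1+p)}\,(e^{\ii\omega_1t}-1),\\
\zeta_j&=\alpha^j\psi_j\,\ii^{-d_j}\omega_j^{-(d_j+p)}\,e^{\ii\omega_jt},\qquad 2\le j\le q,\\
w^*_j&=-\alpha\,\psi_{j+1}\,\ii^{-d_{j+1}}\omega_j^{-r_1}\,e^{\ii(\omega_{j+1}-\omega_j)t},\quad j<q .
\end{align*}
Leibniz' rule and $|\omega_{j+1}-\omega_j|\le\omega_j$ give
\begin{align*}
\|D^n\zeta_j\|&\le C\alpha\,\omega_j^{\,n-d_j-p},&&0\le n\le d_j+p,\\
\|D^nw^*_j\|&\le C\alpha\,\omega_j^{\,n-r_1},&&0\le n\le r_1 .
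\end{align*}
Choose $\alpha$ with $C\alpha\le1$. Then $\chi(w^*_j)=w^*_j$.

In both solutions the input of the $j$-th carrier is $D^{r_1}w_j^*$, all other inputs vanish, and the carriers are unperturbed. Clearly $z=0$, $\sigma=0$ is a solution. For the second one, set $\sigma^z_j=\sigma_j^*=D^{d_j}\zeta_j$ and
\[
z^*_{j,n}=\begin{cases}0,&n\le s_{j-1},\\ D^{\,n-s_{j-1}-1}\zeta_j,&s_{j-1}<n\le s_j.\end{cases}
\]
The first and third lines of (\ref{z}) hold by construction. The second line requires $\zeta_{j+1}+w^*_j\sigma^*_j=0$ for $j<q$. Both terms vanish for $t\le j\tau/q$. For $t\ge j\tau/q$ we have $\psi_j=1$, hence
\begin{equation}\label{pure}
\sigma^*_j=\alpha^j\omega_j^{-p}e^{\ii\omega_jt},
\end{equation}
and (\ref{freq}) gives
\[
w^*_j\sigma^*_j=-\alpha^{j+1}\psi_{j+1}\,\ii^{-d_{j+1}}\omega_j^{-(r_1+p)}e^{\ii\omega_{j+1}t}=-\zeta_{j+1}.
\]
So $(z^*,\sigma^*)$ is a solution. The derivative estimates above yield the bounds on $\xi,u,\sigma$. Since $z^*_{1,1}=\zeta_1$, they also yield (i), and (ii) is immediate.

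Finally, (\ref{pure}) holds for $j=q$ and $t\ge\tau$. For these times $z^*_{q,s_q}=\sigma^*_q/(\ii\omega_q)$, since if $q=1$ the constant in $\zeta_1$ disappears because $s_1=r_m\ge2$. This gives (iii) with $c_0=\alpha^q$.
\end{proof}

\subsection{Change of Coordinates}

We return to a general plant (\ref{plant}) and the observer (\ref{obs}). Define
\[
e_{k,j}=\begin{cases}\xi_{k,j}-\eta_{k,j},&j\le r_k,\\-\eta_{k,j},&j>r_k,\end{cases}
\qquad \tilde\sigma_k=\sigma_k+e_{k,r_k+1},
\]
so that $\tilde\sigma_k=\sigma_k-\hat\sigma_k$. Let $\mu^i_{kj}(t)$ and $\bar\mu^i_{kj}(t)$ be the values of $\delta^i_{k,j+1}$ at $y(t)$ and $\bar y(t)$. No multiplier occurs in a row $j<r_1$ of (\ref{plant}). Hence $D^jy_k=\xi_{k,j+1}$ for $j<r_1$, and $D^{r_1}y_k=\dot\xi_{k,r_1}$ is bounded. It follows that
\begin{equation}\label{mu}
\|\mu^i_{kj}\|_{(r_1)}\le C,\qquad\|\mu^i_{kj}-\bar\mu^i_{kj}\|\le C\eps .
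\end{equation}
The errors obey
\begin{equation}\label{err}
\dot e_{k,j}=e_{k,j+1}+g_{k,j}-\gamma_{k,j}\ell_k^{\,j}(e_{k,1}+g_{k,0}),
\end{equation}
where $g_{k,0}=\nu_k$, $g_{k,r_k}=\sigma_k$, $g_{k,j}=0$ for $j>r_k$, and, for $1\le j<r_k$,
\begin{equation}\label{g}
g_{k,j}=\sum_{i:\,r_i\le j}\big[\mu^i_{kj}\tilde\sigma_i+(\mu^i_{kj}-\bar\mu^i_{kj})(\hat\sigma_i+u_i)\big].
\end{equation}

We regard (\ref{err})--(\ref{g}) as a linear system in $e$, with given signals $\sigma,u,\nu,\mu,\bar\mu$, and extend these signals to $\mathbb R$. Beyond each finite endpoint of $[0,T)$, continue $\sigma$ and $\mu$ by their Taylor polynomials of degrees $p-1$ and $r_1-1$, multiplied by a fixed cutoff function (for $p=0$, continue $\sigma$ by zero). There we also put $u=\nu=0$ and $\bar\mu=\mu$. The bounds on these signals in Assumption~\ref{ass} and in (\ref{mu}) persist up to a constant factor.

The system is block lower triangular, with bounded off-diagonal blocks. Its $k$-th diagonal block is a constant matrix with characteristic polynomial $(\lambda+\ell_k)^{N_k}$. After the scaling $e_{k,j}\mapsto\ell_k^{-j}e_{k,j}$, one sees that the exponential of this block is bounded by $C\ell_k^{N_k-1}e^{-\ell_kt/2}$. Variation of constants, block by block, bounds the transition matrix from $t'$ to $t\ge t'$ by $C\ell_1^Me^{-\ell_m(t-t')/4}$. The forcing terms are bounded by $C\ell_1^M$. Hence there is a unique bounded solution $e^\infty$ on $\mathbb R$, it satisfies $\|e^\infty\|\le C\ell_1^M$, and
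\begin{equation}\label{trans}
|e(t)-e^\infty(t)|\le C\ell_1^Me^{-\ell_mt/4},\qquad t\in[0,T).
\end{equation}

We now compute this bounded solution, and write $e$ for $e^\infty$. Fix $k$ and omit it from the notation. For $0\le j\le N$ put
\[
Q_j(\lambda)=\sum_{h=0}^j\binom Nh\lambda^{j-h},\qquad \phi_j=\sum_{h=0}^jD^{j-h}g_h .
\]
With $\varphi=e_1+g_0$, induction on $j$ in (\ref{err}) gives
\[
e_{j+1}=\ell^{\,j}Q_j(D/\ell)\varphi-\phi_j .
\]
For $j=N$ this reads $(D+\ell)^N\varphi=\phi_N$. Eliminating $\varphi$, we obtain for $0\le j\le r$
\begin{equation}\label{formula}
e_{j+1}=-G_j[\ell]\,\phi_j+\sum_{h=j+1}^{r}\ell^{\,j-h}H_{jh}[\ell]\,g_h,
\end{equation}
where
\[
G_j(\lambda)=1-\frac{\lambda^{N-j}Q_j(\lambda)}{(\lambda+1)^N},\qquad
H_{jh}(\lambda)=\frac{\lambda^{N-h}Q_j(\lambda)}{(\lambda+1)^N},
\]
and $F[\ell]$ denotes the convolution with transfer function $F(\lambda/\ell)$. Note that $G_j$ has relative degree $j+1$, and that $H_{jh}$ is proper for $h>j$. Both $1-G_r$ and $H_{jr}$ vanish to order $N-r=r+p$ at $\lambda=0$.

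If $F$ is proper and stable, then $F[\ell]$ commutes with $D$ and is bounded on $L^\infty(\mathbb R)$, uniformly in $\ell$. Applying this to $\lambda^nF$ and to $\lambda^{-n-p}F$ gives two rules.
\begin{itemize}
\item[(F1)] If $F$ has relative degree at least $n$, then $\|F[\ell]D^nf\|\le C\ell^n\|f\|$.
\item[(F2)] If $F$ vanishes to order at least $n+p$ at zero, then $F[\ell]\sigma=D^nf$ with $\|f\|\le C\ell^{-(n+p)}\|D^p\sigma\|$.
\end{itemize}

\subsection{Analysis of the Estimation Error Dynamics}

A bound on $\|\tilde\sigma_i\|$ alone would lead back to (\ref{WK}). We also record that $\tilde\sigma_i$ is a sum of derivatives of much smaller functions. For $0\le n\le r_k$ let
\[
\beta_k(n)=\min_{l\ge k}\ \ell_l^{-(r_l+p-n)} .
\]
This quantity is nondecreasing in $n$ and in $k$. By (\ref{Ga}) and (\ref{Gc}),
\begin{equation}\label{beta0}
\eps\le\beta_k(0)=\ell_k^{-(r_k+p)} .
\end{equation}
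For $0\le j\le r_k$, write $g\in\cS_k^j$ if
\[
g=\sum_{n=0}^jD^{j-n}f_n\quad\text{with}\quad\|f_n\|\le C\beta_k(n),
\]
where, as always, $C$ is independent of $\eps$, the gains and the signals. Finite sums and the filters $F[\ell]$ preserve $\cS_k^j$. Moreover, for $j<r_k$,
\begin{equation}\label{incl}
\cS_k^j\subset\cS_k^{j+1},\qquad D\cS_k^j\subset\cS_k^{j+1},
\end{equation}
the first inclusion by monotonicity of $\beta_k$ in $n$. If $g\in\cS^j_k$ and $F$ has relative degree at least $j$, then (F1) and $\beta_k(n)\le\ell_k^{-(r_k+p-n)}$ give
\begin{equation}\label{point}
\|F[\ell_k]g\|\le C\ell_k^{-(r_k+p-j)} .
\end{equation}
The next lemma, proved in Appendix~\ref{app2}, is the only place where (\ref{Gb}) is used.

\begin{lemma}\label{lem-prod}
Assume (\ref{Ga}) and (\ref{Gb}), and let $r_i<r_k$. If $g\in\cS_i^{r_i}$, $\|g\|\le C\ell_i^{-p}$ and $\|\mu\|_{(r_1)}\le C$, then $\mu g\in\cS_k^{r_i}$.
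\end{lemma}

\begin{proposition}\label{prop-up}
Under Assumption~\ref{ass} and (\ref{Ga})--(\ref{Gc}), the observer (\ref{obs}) satisfies, on $[0,T)$ and for every $k$,
\begin{align*}
|\xi_k(t)-\hat\xi_k(t)|&\le C\ell_k^{-(p+1)}+C\ell_1^Me^{-\ell_mt/4},\\
|\sigma_k(t)-\hat\sigma_k(t)|&\le C\ell_k^{-p}+C\ell_1^Me^{-\ell_mt/4}.
\end{align*}
\end{proposition}

\begin{proof}
By (\ref{trans}) it suffices to treat the bounded solution on $\mathbb R$. We prove by induction on $k$ that
\begin{equation}\label{ind}
\tilde\sigma_k\in\cS_k^{r_k},\qquad\|\tilde\sigma_k\|\le C\ell_k^{-p},
\end{equation}
and obtain the state bound along the way. Suppose that (\ref{ind}) holds for all $i<k$, which is vacuous for $k=1$. In particular, these $\hat\sigma_i$ are bounded by $C$. Write $r=r_k$ and $\ell=\ell_k$.

We claim that
\begin{equation}\label{gbound}
g_{k,j}\in\cS_k^j,\qquad\|g_{k,j}\|\le C\ell^{-p},\qquad 0\le j<r .
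\end{equation}
For $j=0$ this follows from (\ref{beta0}). For $j\ge1$, every index $i$ in (\ref{g}) has $r_i\le j<r$. The term $\mu^i_{kj}\tilde\sigma_i$ lies in $\cS_k^{r_i}\subset\cS_k^j$ by Lemma~\ref{lem-prod}, and its norm is at most $C\ell_i^{-p}\le C\ell^{-p}$. The other term of (\ref{g}) has norm at most $C\eps\le C\beta_k(0)$, so it satisfies both assertions too. This proves (\ref{gbound}). By (\ref{incl}), it follows that $\phi_j\in\cS_k^j$ for $j<r$.

Since $\phi_r=D\phi_{r-1}+\sigma_k$, formula (\ref{formula}) with $j=r$ yields
\[
\tilde\sigma_k=(1-G_r)[\ell]\,\sigma_k-G_r[\ell]\,D\phi_{r-1}.
\]
By (F2) with $n=r$ and (\ref{beta0}), the first term equals $D^rf$ with $\|f\|\le C\beta_k(0)$. By (F2) with $n=0$, its norm is at most $C\ell^{-p}$. The second term lies in $\cS_k^r$ by (\ref{incl}), and its norm is at most $C\ell^{-p}$ by (\ref{point}). Thus (\ref{ind}) holds for $k$.

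Now take $j<r$ in (\ref{formula}). By (\ref{point}), the first term has norm at most $C\ell^{-(r+p-j)}\le C\ell^{-(p+1)}$. Each remaining term has norm at most $C\ell^{\,j-h}\ell^{-p}\le C\ell^{-(p+1)}$. This follows from (\ref{gbound}) when $h<r$, and from (F2) with $n=0$ when $h=r$. Hence $\|e_{k,j+1}\|\le C\ell^{-(p+1)}$ for $0\le j<r$.
\end{proof}

\subsection{Optimal Accuracy and Its Consequences}

\begin{theorem}\label{thm}
Let $R$ be a finite set of positive integers with $\max R\ge2$. Fix $p\ge0$, $L\ge1$ and $0<\tau<T\le\infty$, and let $\Theta$ be given by (\ref{Theta}).
\begin{itemize}
\item[(i)] For every plant (\ref{plant}) with set of lengths $R$ there is $C$ such that, for all $\eps\in(0,1]$,
\[
E_\xi(\eps)\le C\eps^{(p+1)/\Theta},\qquad E_\sigma(\eps)\le C\eps^{p/\Theta}.
\]
The observer (\ref{obs}), (\ref{tuning}) achieves both bounds.
\item[(ii)] For the plant $\Sigma$ there is $c_1>0$ such that, for all $\eps\in(0,1]$,
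\[
E_\xi(\eps)\ge c_1\eps^{(p+1)/\Theta},\qquad E_\sigma(\eps)\ge c_1\eps^{p/\Theta}.
\]
This remains true for noncausal observers that know $\xi(0)$.
\end{itemize}
\end{theorem}

\begin{proof}
With (\ref{tuning}) we have $\ell_k\ge\ell_m=\eps^{-1/\Theta}$, and $\ell_1$ is a fixed power of $\ell_m$. So $\ell_1^Me^{-\ell_mt/4}\le C\ell_m^{-(p+1)}$ for $t\ge\tau$, and Proposition~\ref{prop-up} gives (i).

For (ii), measure the first solution of Lemma~\ref{lem-hidden} without noise. Measure the second with the noise $-z^*_{1,1}$ on the output $z_{1,1}$ and no noise on the other outputs. Both satisfy Assumption~\ref{ass}, and they produce the same record $(u,\bar y)$, hence the same estimates. A complex number of modulus $\varrho$ has a real or imaginary part of size at least $\varrho/\sqrt2$. By Lemma~\ref{lem-hidden}(iii) and the triangle inequality, (ii) holds with $c_1=c_0/(2\sqrt2)$.
\end{proof}

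\begin{remark}
If the multipliers are constant, Lemma~\ref{lem-prod} is immediate without (\ref{Gb}). The gains $\ell_k=\eps^{-1/(r_k+p)}$ then give the classical order $\eps^{(p+1)/(r_m+p)}$. The whole gap between $r_m+p$ and $\Theta$ is thus due to the dependence of the multipliers on the output. $\square$
\end{remark}

\begin{remark}
The hierarchy (\ref{WK}) itself appears when the bound on $u$ is dropped. Take $r_1=p=1$, build (\ref{carrier})--(\ref{z}) on the sequence of all elements of $R$, and delete the factor $\omega_j^{-r_1}$ from $w_j^*$. The state and $\dot\sigma$ remain bounded, and the cancellation in Lemma~\ref{lem-hidden} takes place for $\omega_j=\omega_{j+1}^{\,d_{j+1}+1}$. $\square$
\end{remark}

The next corollary shows that neither a different observer structure, nor exact samples, nor an exact model removes the product.

\begin{corollary}\label{cor}
\begin{itemize}
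\item[(i)] Suppose that an observer for $\Sigma$ guarantees $|\xi-\hat\xi|\le e_0+\Gamma\|\nu\|$ on $[\tau,T)$ under Assumption~\ref{ass} with $\eps=1$, where $0<e_0\le c_1/2$. Then
\[
\Gamma\ge e_0\,\big(c_1/(2e_0)\big)^{\Theta/(p+1)} .
\]
\item[(ii)] Suppose that an observer for $\Sigma$ receives $u$ and the exact samples $y(n\Delta)$, $n\ge0$, where $0<\Delta\le2\pi$. Then its worst-case state error is at least
\[
c_1\,\big(\Delta/(2\pi)\big)^{(p+1)(s_1+p)/\Theta}.
\]
\item[(iii)] Let $p=r_1$ and $T<\infty$. Add to $\Sigma$ the scalar internal state $\dot x_0=-x_0$ and complex chains $D^{r_1}w'_j=u'_j$ with outputs $w_j'$, $1\le j\le q$. Put $\sigma^z_j=x_0w'_j$, and let all other perturbations vanish. The resulting plant has no uncertainty and satisfies Assumptions~1--3 of \cite{WK}. The bounds of Theorem~\ref{thm}(ii) hold for it with a smaller constant, even if the observer knows that $\xi(0)=0$ and $x_0(0)\in\{0,1\}$.
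\end{itemize}
\end{corollary}

\begin{proof}
For (i), use $\eps=(2e_0/c_1)^{\Theta/(p+1)}$ in Theorem~\ref{thm}(ii), which gives $2e_0\le e_0+\Gamma\eps$. For (ii), use $\eps=(\Delta/(2\pi))^{s_1+p}$ in Lemma~\ref{lem-hidden}; the two solutions then have identical samples.

In (iii), the internal dynamics is exponentially stable and undriven, the multipliers are bounded, $a(0)=0$ and $b(x)=I$. So the assumptions of \cite{WK} hold. For given carriers, (\ref{z}) is linear in $(z,v^z)$, and we may scale $(z^*,\sigma^*)$ by $\alpha'=2^{-p}e^{-T}$. Choose $u'_j$ so that $w'_j=\alpha'e^t\sigma^*_j$. This signal starts at rest and has $\|w'_j\|_{(r_1)}\le1$ on $[0,T)$. Now $x_0(0)=0$ produces the first solution of Lemma~\ref{lem-hidden}, and $x_0(0)=1$ produces the scaled second one. The added inputs and outputs are the same in both, so the proof of Theorem~\ref{thm}(ii) applies.
\end{proof}

The limit also applies in closed loop when the carriers must follow the references $w_j^*$ of Lemma~\ref{lem-hidden}, which satisfy $\|w^*_j\|_{(r_1)}\le1$.

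\begin{proposition}\label{prop-loop}
Fix $T<\infty$ and $\Lambda\ge0$. There is $c>0$ such that the following holds for every $\eps\in(0,1]$ and every causal feedback $u=\mathcal K(\bar y)$. Suppose that the loop formed by $\Sigma$ and $\mathcal K$ has a solution on $[0,T)$ with $\sigma=0$, $\nu=0$ and $\|w_j-w^*_j\|\le\Lambda\eps$ for all $j$. Then it has a second solution, with the same initial state, $\|\sigma\|_{(p)}\le1$ and $\|\nu\|\le\eps$, whose state differs from that of the first by at least $c\,\eps^{(p+1)/\Theta}$ at every $t\in[\tau,T)$.
\end{proposition}

\begin{proof}
Keep $u$, and hence $w$, and apply the perturbation $\sigma^z=\alpha'\sigma^*$ with $0<\alpha'\le1$. The resulting change $\tilde z$ of $z$ solves (\ref{z}) with $v^z=\alpha'\sigma^*$ and zero initial state. Rows $n>s_{j-1}$ contain no multiplier, so $\tilde z_{j,n}=\alpha'z^*_{j,n}$ in these rows. In particular $\|\tilde z_{1,1}\|\le\eps$. For $j\ge2$,
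\[
D^{s_{j-1}}\tilde z_{j,1}=\alpha'\big(\chi(w_{j-1})-\chi(w^*_{j-1})\big)\sigma^*_{j-1},
\]
which gives $\|\tilde z_{j,1}\|\le\alpha'\operatorname{Lip}(\chi)\Lambda e^T\eps$. Take $\alpha'=(1+\operatorname{Lip}(\chi)\Lambda e^T)^{-1}$, and let the noise cancel the change in the outputs. Then $\bar y$ is unchanged, so $u=\mathcal K(\bar y)$ still holds. Lemma~\ref{lem-hidden}(iii) completes the proof.
\end{proof}

Such a feedback therefore cannot guarantee that the state stays within $o(\eps^{(p+1)/\Theta})$ of any prescribed trajectory, including that of an ideal state feedback.

\begin{remark}\label{rem-scope}
Theorem~\ref{thm}(ii) concerns observers that must work for every bounded input. A controller that only stabilizes the origin is free to suppress the carriers, and the theorem does not bound its accuracy. In the other direction, Proposition~\ref{prop-up} is an estimation result. We have not analyzed the loop obtained by feeding $\hat\sigma$ back through an uncertain $b(x)$. Finally, the lower bound is a worst case over plants with the set of lengths $R$, and an individual plant may allow a better exponent. $\square$
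\end{remark}

\section{An Illustrative Example}

Let $p=1$, $q\ge2$ and $R=\{1,3,6,\dots,3q\}$. By Lemma~\ref{lem-theta}(iv), $\Theta=2^{q+1}$ and we may take $s_j=3j$. The plant $\Sigma$ has $4q-2$ channels and $3q^2+5q-2$ states, and (\ref{freq}) becomes
\[
\omega_1=\eps^{-1/4},\qquad\omega_{j+1}=\sqrt{\omega_j}.
\]
If we do not insist on starting from rest, the ramps, the constant in $\zeta_1$ and the factor $\alpha$ can be dropped. The hidden solution is then
\begin{align*}
\sigma^*_j&=\omega_j^{-1}e^{\ii\omega_jt},\qquad
w^*_j=-\ii\,\omega_j^{-1}e^{\ii(\omega_{j+1}-\omega_j)t},\\
z^*_{j+1,3j+1}&=\ii\,\omega_{j+1}^{-4}e^{\ii\omega_{j+1}t}=-w^*_j\sigma^*_j .
\end{align*}
For $q=5$ and $\eps=2^{-64}$, the frequencies are $2^{16},2^8,16,4,2$. The outputs of the two solutions never differ by more than $2^{-64}$. Yet at all times their states $z_{5,15}$ differ by $1/4$ and their perturbations $\sigma^z_5$ differ by $1/2$.

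For general $q$, let $\kappa=\ell_m$, so that the observer (\ref{obs}), (\ref{tuning}) has a state error $O(\kappa^{-2})$. The orders of magnitude compare as follows.

\begin{center}
\begin{tabular}{lc}
\hline
Largest gain under (\ref{WK}) & $\kappa^{3\cdot4^{q-1}}$\rule{0pt}{2.8ex}\\
Largest gain under (\ref{tuning}) & $\kappa^{2^q}$\\
Lower bound on any sampling rate & $\kappa^{2^{q-1}}$\\
Largest tolerable noise (sharp) & $\kappa^{-2^{q+1}}$\\
\hline
\end{tabular}
\end{center}

\noindent The last two rows refer to arbitrary observers with state error $O(\kappa^{-2})$. They follow from Corollary~\ref{cor}(ii) and Theorem~\ref{thm}. With constant multipliers, noise of order $\kappa^{-(3q+1)}$ would be tolerable.

\section{Conclusions}

For invertible normal forms with output-dependent multipliers, bounded states and arbitrary bounded known inputs, the worst-case noise exponent of estimation is determined by the product (\ref{Theta}). A lower bound for all observers is matched by nested extended high-gain observers. For Lipschitz perturbations, these divide the exponents in the hierarchy (\ref{WK}) by $r_1+1$, subject to the additional condition (\ref{Ga}). The product that remains can still be exponential in the largest chain length, and the resulting sensitivity to noise belongs to the plant.

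\appendix

\subsection{Proof of Lemma \ref{lem-theta}}\label{app1}

For (i), let $i\le k$, take a sequence attaining $\theta_i$, and replace its last element $r_i$ by $r_k$. With $s=s_{q-1}\ge0$, the weight is multiplied by
\[
\frac{r_k-s+p}{r_i-s+p}\ge\frac{r_k+p}{r_i+p}.
\]
For (ii), append $r_k$ to a sequence attaining $\theta_i$.

For (iii), suppose that $d_j\le r_1$ for some $j\ge2$. Deleting $s_{j-1}$ removes the factor $(d_j+p)/(r_1+p)\le1$ and replaces $d_{j-1}+p$ by the larger number $d_{j-1}+d_j+p$. The weight increases strictly, which contradicts maximality.

For (iv), since $r_1\ge1$, the weight is at most $\prod_jd_j$ when $p=0$, and at most $2\prod_j\frac{d_j+1}2$ when $p=1$. Every integer $d\ge1$ satisfies
\[
d\le3^{d/3},\qquad (d+1)/2\le2^{d/3}.
\]
This is checked directly for $d\le3$. Beyond that, a unit step in $d$ multiplies the left sides by at most $4/3<3^{1/3}$ and $5/4<2^{1/3}$, respectively. As $\sum_jd_j=r_m$, the bounds follow. Equality holds when $r_1=1$ and every $d_j$ equals $3$.

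\subsection{Proof of Lemma \ref{lem-prod}}\label{app2}

For $l\ge k$ we have $r_l>r_i$ and $\ell_i\ge\ell_l$. By (\ref{Gb}), for $0\le n\le r_i$,
\[
\ell_i^{-(r_1+p)}\ell_i^{-(r_i-n)}\le\ell_l^{-(r_l-r_i+p)}\ell_l^{-(r_i-n)}=\ell_l^{-(r_l+p-n)} .
\]
Taking the minimum over $l\ge k$ gives
\begin{equation}\label{key}
\ell_i^{-(r_1+p+r_i-n)}\le\beta_k(n),\qquad0\le n\le r_i .
\end{equation}

Fix a smooth compactly supported kernel $K$ with integral one and vanishing moments of orders $1,\dots,r_1-1$. Let $\mu^\circ$ be the convolution of $\mu$ with $\ell_iK(\ell_i\,\cdot)$. Taylor's formula and differentiation of the kernel give
\[
\|\mu-\mu^\circ\|\le C\ell_i^{-r_1},\qquad
\|D^h\mu^\circ\|\le C\ell_i^{\,\max\{0,\,h-r_1\}}
\]
for $0\le h\le r_i$. By (\ref{key}) with $n=r_i$,
\[
\|(\mu-\mu^\circ)g\|\le C\ell_i^{-(r_1+p)}\le C\beta_k(r_i).
\]
Hence $(\mu-\mu^\circ)g\in\cS_k^{r_i}$.

Next write $g=\sum_{n=0}^{r_i}D^{r_i-n}f_n$ with $\|f_n\|\le C\beta_i(n)$. Since $\mu^\circ$ is smooth,
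\[
\mu^\circ D^{r_i-n}f_n=\sum_{h=0}^{r_i-n}(-1)^h\binom{r_i-n}{h}D^{r_i-n-h}\big(f_nD^h\mu^\circ\big).
\]
It remains to show that $\|f_nD^h\mu^\circ\|\le C\beta_k(n+h)$. If $h\le r_1$, this follows from $\beta_i(n)\le\beta_k(n+h)$. If $h>r_1$, then
\[
\|f_nD^h\mu^\circ\|\le C\ell_i^{-(r_i+p-n)}\ell_i^{\,h-r_1}=C\ell_i^{-(r_1+p+r_i-n-h)},
\]
and (\ref{key}) applies with $n+h$ in place of $n$. Thus $\mu^\circ g\in\cS_k^{r_i}$, and therefore $\mu g\in\cS_k^{r_i}$.

\end{document}
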